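# Manifolds with kinks whose border is invisible to the graph Laplacian with Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a smooth boundary point, the Gaussian graph Laplacian diverges like $t^{-1/2}$ as the bandwidth $t$ tends to zero. We ask whether the border of a manifold with kinks must produce this divergence somewhere. For the extrinsic operator the answer is no: for slowly varying $\omega$, the growth can be reduced to $\omega(t)t^{-1/2}$, uniformly, precisely when $\int_0\omega(t)^2\,dt/t=\infty$. For $\alpha$-Hölder borders, the smallest possible coefficient of $t^{-1/2}$ has order $\sqrt\alpha$. For the intrinsic operator, the answer is yes in dimension two and no in every higher dimension.

## 1. Introduction

Graph Laplacians built from random samples approximate the Laplace–Beltrami operator, and much of manifold learning rests on this fact [1, 2]. The approximation fails at boundary points, where a larger, first-order term appears [3]. This term has been proposed as a way to locate boundaries and singularities in data [3, 4, 5], and a related local barycenter gives a test for the existence of a smooth boundary [6]. We determine to what extent a border which is merely continuous can avoid producing it.

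We work with the manifolds with kinks of Pal and Tewodrose [7], in embedded form. Let $(\tilde M,g)$ be a smooth Riemannian manifold without boundary, of dimension $d\ge2$. A compact set $M\subset\tilde M$ is a *manifold with kinks* if each point of its topological boundary $\partial M$, called the *border*, has a smooth chart in which $M$ is the epigraph of a continuous function. The border is $\alpha$-Hölder if these functions can be chosen $\alpha$-Hölder. If $\tilde M$ is a Riemannian submanifold of $\mathbb R^D$, we call $M$ a *submanifold with kinks*.

Let $X_1,X_2,\dots$ be independent samples from a positive density $p\in\mathcal C^1(M)$. For $f\in\mathcal C^2(M)$, the graph Laplacian and its expectation, the Gaussian operator, are
$$L_{n,t}f(x)=\frac1{nt^{d/2+1}}\sum_{i=1}^ne^{-\mathrm{dist}(x,X_i)^2/t}\,(f(x)-f(X_i)),$$
$$L_tf(x)=\frac1{t^{d/2+1}}\int_Me^{-\mathrm{dist}(x,y)^2/t}\,(f(x)-f(y))\,p(y)\,d\mathrm{vol}_g(y).$$
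We write $L_t^{\rm ext}$ when the distance is that of $\mathbb R^D$. We write $L_t^{\rm int}$ when it is the intrinsic distance $\mathrm d_M$, the infimum of the lengths of curves in $M$.

Set $\kappa_d=\pi^{(d-1)/2}/2$. At a smooth boundary point with inner unit normal $\nu$, both operators satisfy [3, 7]
$$\sqrt t\,L_tf(x)\to-\kappa_d\,p(x)\,d_xf(\nu)\qquad\text{as }t\downarrow0.\tag{1}$$
Pal and Tewodrose extended (1) to Lipschitz, continuously directionally differentiable border points and to cusps. There $\nu$ is replaced by a multiple of their generalized normal $v_g(x)$, the first moment of the inward tangent sphere. Related expansions near corners are given in [8]. The vector $v_g(x)$ vanishes at a cusp, so individual border points can be invisible at order $t^{-1/2}$. This suggests our question: *can the whole border be invisible?*

For a submanifold with kinks, define the *Gaussian normal at scale $t$* by
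$$\nu_t(x)=\frac1{\kappa_d\,t^{(d+1)/2}}\int_Me^{-\|x-y\|^2/t}\,(y-x)\,d\mathrm{vol}_g(y).$$
Its component orthogonal to $T_x\tilde M$ is $O(\sqrt t)$. Taylor's formula gives, uniformly in $x\in M$,
$$\sqrt t\,L_t^{\rm ext}f(x)=-\kappa_d\,p(x)\,\langle\nabla f(x),\nu_t(x)\rangle+O(\sqrt t).\tag{2}$$
Our first result says that every smooth boundary can be deformed into an invisible border.

**Theorem 1.1.** *Let $M_0\subset\mathbb R^D$ be a compact $d$-dimensional submanifold with non-empty smooth boundary. Let $\omega:(0,1]\to(0,1/2]$ be non-decreasing, with*
$$\omega(t/16)\ge\tfrac9{10}\,\omega(t)\quad\text{for all }t,\qquad\int_0^1\omega(t)^2\,\frac{dt}t=\infty.$$
*Then there is a submanifold with kinks $M\subset M_0$, homeomorphic to $M_0$, such that*
$$\sup_{x\in M}\|\nu_t(x)\|\le C\,\omega(t)\qquad\text{for all small enough }t,$$
*where $C$ depends only on $M_0$. If $\omega$ is a constant $\epsilon$, then $\partial M$ is $(\epsilon^2/4)$-Hölder.*

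For instance, there is a closed Jordan domain in the plane on which $\|L_t^{\rm ext}f\|_\infty=O\big((t\log(1/t))^{-1/2}\big)$ for all $f$ and $p$. On this domain the Neumann condition proposed in [7], read as $\lim_{t\downarrow0}\sqrt t\,L_t^{\rm ext}f=0$, holds for every function at every point.

Our second result gives matching lower bounds at individual border points. Recall that a subset of $\partial M$ is residual if it contains a countable intersection of dense open subsets. Such a set is dense.

**Theorem 1.2.** *Let $M$ be a $d$-dimensional submanifold with kinks with non-empty border. For all $x$ in a residual subset of $\partial M$:*

*(i)* $\displaystyle\int_0^1\|\nu_t(x)\|^2\,\frac{dt}t=\infty$;

*(ii)* $\displaystyle\limsup_{t\downarrow0}\|\nu_t(x)\|\ge c(d)\sqrt{d-\dim_H\partial M}$, *where $c(d)>0$ depends only on $d$.*

By (i), the integral condition in Theorem 1.1 is necessary. By (i) and (2), the border is always the closure of the set of points $x$ where $t\mapsto L_t^{\rm ext}f(x)$ fails to be in $L^2(0,1)$ for some coordinate function $f$.

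By (ii), an invisible border has Hausdorff dimension $d$. An $\alpha$-Hölder border has dimension at most $d-\alpha$. Hence the two theorems show that the infimum of $\limsup_{t\downarrow0}\|\nu_t\|_\infty$ over such borders is comparable to $\sqrt\alpha$, with constants depending only on $d$.

For the intrinsic operator, the answer depends on the dimension.

**Theorem 1.3.** *(i) Let $M$ be a two-dimensional manifold with kinks. Every non-empty open subset of $\partial M$ contains a set of positive $\mathcal H^1$-measure of points $x$ with the following property: there is a unit vector $\nu\in T_x\tilde M$ such that $L_t^{\rm int}$ satisfies (1) for all $f$ and $p$.*

*(ii) For every $d\ge3$ there is a flat manifold with kinks, homeomorphic to $\mathbb T^{d-1}\times[0,1]$, on which $\sqrt t\,\|L_t^{\rm int}f\|_\infty\to0$ for all $f$ and $p$.*

The two operators have the same leading term at all points treated in [7]. On the Jordan domain above, their leading terms differ on a dense subset of the border. In Section 6 we check that invisibility passes from $L_t$ to $L_{n,t}$.

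The closest earlier work belongs to harmonic analysis. A measurable set is called *smooth* if its densities in adjacent cubes of equal size become uniformly close as the size tends to zero. Hungerford [9] built non-trivial smooth sets from a construction of Kahane [10]. Their boundaries have full dimension, by [9] on the line and by Nicolau and Seco [11] in $\mathbb R^d$. Square Dini thresholds are classical for singular Zygmund measures [10, 12], and the martingale view of such dimension estimates was developed by Makarov [13].

Theorems 1.1 and 1.2 are inspired by this theory and go beyond it in two respects. First, our sets are bounded by a continuous graph. This calls for a whole monotone family of smooth sets with pairwise disjoint boundaries, and we obtain it at the optimal rate. Second, our lower bounds require no uniformity in $x$ and involve only border points. We know of no counterpart of Theorem 1.3.

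All our statements concern the unnormalized operator. We do not know whether Theorem 1.2(i) has an intrinsic analogue when $d\ge3$.

## 2. Euclidean models

We write $y=(y',y_d)\in\mathbb R^{d-1}\times\mathbb R$ and $epi(\gamma)=\{y_d\ge\gamma(y')\}$. Euclidean balls are denoted by $\mathbb B_r(x)$, and the Lebesgue measure of a set $A$ by $|A|$. In this section, constants $C$ depend at most on $d$.

### 2.1. A lacunary profile

Let $\omega$ be as in Theorem 1.1 and put $\epsilon_k=\omega(16^{-k})$ for $k\ge0$. Then
$$\tfrac9{10}\epsilon_k\le\epsilon_{k+1}\le\epsilon_k\le\tfrac12,\qquad\sum_k\epsilon_k^2=\infty.$$
Split the non-negative integers into consecutive blocks $\Lambda_0,\Lambda_1,\dots$ with $1\le\sum_{j\in\Lambda_m}\epsilon_j^2\le2$. Let $m(k)$ be the index of the block containing $k$, and set $a_k=2^{-m(k)}\epsilon_k$. We have $0.45\,a_k\le a_{k+1}\le a_k$. Each block has at least four elements, so $m(k)\le k/4$. Therefore
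$$\sum_{j<k}4^{j+1-k}a_j\le5a_k\quad\text{for all }k,\qquad a_k\ge2^{-k}\quad\text{for large }k.\tag{3}$$

Let $\phi$ be the $1$-periodic piecewise affine function with values $0,0,1,1,0$ at $0,\frac14,\frac12,\frac34,1$. Let $\rho=\mathrm{dist}(\cdot,\mathbb Z)$. Our profile is the continuous function $w:\mathbb R\to[0,1]$ given by
$$w=\sum_{m\ge0}2^{-m}\rho(S_m),\qquad S_m(s)=\sum_{j\in\Lambda_m}\epsilon_j\,\phi(4^js).$$
Folding each block by $\rho$ makes the series converge uniformly, however slowly $\sum\epsilon_k^2$ diverges.

**Lemma 2.1.** *For all $s$ and $k$, $|w(s+4^{-k})-w(s)|\le5a_k$. If $\epsilon_k\equiv\epsilon$, then $w$ is $(\epsilon^2/4)$-Hölder.*

*Proof.* The function $\rho$ is $1$-Lipschitz, $\phi$ is $4$-Lipschitz, and the terms with $j\ge k$ are $4^{-k}$-periodic. So the first claim follows from (3).

If $|s-s'|\le4^{-k}$, the blocks with $m<m(k)$ contribute at most $5a_k$ to $|w(s)-w(s')|$. The other blocks contribute at most $2^{-m(k)}$. In the constant case $k\epsilon^2\le2(m(k)+1)$, so both contributions are at most $C(4^{-k})^{\epsilon^2/4}$. ∎

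The next lemma says that the values of $w$ on an interval are spread over a range much larger than this increment. We use Esseen's Fourier method [14].

**Lemma 2.2.** *For every interval $I$ of length $4^{-k}$ and every $z\in\mathbb R$,*
$$|\{s\in I:|w(s)-z|\le a_k\}|\le C\epsilon_k|I|.$$

*Proof.* **Step 1.** Put $m=m(k)+1$ and $q=\min\Lambda_m>k$. We can cover $I$ by $4$-adic intervals of length $4^{-q}$ and total length at most $2|I|$. It thus suffices to bound the probability of our event when $s$ is uniform in one of them. The digits $\delta_j=\lfloor4^{j+1}s\rfloor\bmod4$, for $j\ge q$, are then independent and uniform.

By (3), the contribution to $w$ of the blocks before $\Lambda_m$ varies by at most $5a_q\le5a_k$ on this interval. Condition on the digits with index beyond $\Lambda_m$, which fixes the later blocks. Our event then forces $\rho(S_m)$ to lie within $12\epsilon_k$ of a fixed number. So it is enough to show that $S_m\bmod1$ falls in any given arc of length $\epsilon_k$ with conditional probability at most $C\epsilon_k$.

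**Step 2.** Condition further on the set $A=\{j\in\Lambda_m:\delta_j\text{ is even}\}$ and on the odd digits. The bits $\delta_j/2$, for $j\in A$, are independent and fair. If $i\in A$, then $\phi(4^is)=\delta_i/2$. If $\delta_i$ is odd, then $\phi(4^is)$ equals $\sum_{j>i}4^{i-j}\delta_j$ or one minus this sum. Hence
$$S_m=\text{const}+\sum_{j\in A}b_j\frac{\delta_j}2,\qquad|b_j-\epsilon_j|\le2\sum_{i<j}4^{i-j}\epsilon_i\le\tfrac{10}{13}\epsilon_j.$$
In particular $\epsilon_j/5\le b_j\le2\epsilon_j$. For an integer $l$ with $|l|\le1/(4\epsilon_k)$, this gives
$$|\cos(\pi lb_j)|\le1-4l^2b_j^2\le1-\tfrac4{25}l^2\epsilon_j^2.$$
The indices of $\Lambda_m$ belong to $A$ independently with probability $1/2$. Undoing the last conditioning, we get
$$\big|\mathbb E\,e^{2\pi ilS_m}\big|\le\prod_{j\in\Lambda_m}\big(1-\tfrac2{25}l^2\epsilon_j^2\big)\le e^{-2l^2/25}.$$

Let $n_0=\lceil1/(4\epsilon_k)\rceil$. The Fejér kernel $\mathcal F$ with frequencies $|l|<n_0$ therefore satisfies $\mathbb E\,\mathcal F(S_m-a)\le C$ for all $a$. It is non-negative, and at least $4n_0/\pi^2$ on an arc of length $1/n_0\ge\epsilon_k$. The claim follows. ∎

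For an interval $J$, set $\theta(J,z)=|\{s\in J:w(s)\le z\}|/|J|$.

**Lemma 2.3.** *Let $J\subset I_0$ be intervals with $|I_0|=4^{-k}$, and let $|z-z_0|\le a_k$. Then*
$$|\theta(J,z)-\theta(I_0,z_0)|\le C\epsilon_k\,(|I_0|/|J|)^{1/4}.$$

*Proof.* By Lemma 2.1, the conditions $w(s)\le z$ and $w(s+4^{-j})\le z$ can differ only if $|w(s)-z|\le5a_j$. By Lemma 2.2, the values of $\theta(\cdot,z)$ on two adjacent intervals of length $4^{-j}$ thus differ by at most $C\epsilon_j$. Lemma 2.2 also gives $|\theta(I_0,z)-\theta(I_0,z_0)|\le C\epsilon_k$.

Divide $I_0$ repeatedly into quarters. By the above, an interval $I$ of generation $i$ satisfies $|\theta(I,z)-\theta(I_0,z_0)|\le C(i+1)\epsilon_k$. Up to a null set, $J$ is a disjoint union of such intervals, with at most six of each generation and all of length at most $|J|$. Summing gives the bound $C\epsilon_k(1+\log(|I_0|/|J|))$. ∎

### 2.2. Epigraphs over Morse charts

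**Proposition 2.4.** *Let $F(y')=c+y_1$ or $F(y')=c+\sum_{i<d}\pm y_i^2$, and let $\Omega=epi(w\circ F)$. For all small enough $r$, all $x\in\mathbb R^d$ with $\|x'\|\le1$, and all $\psi\in\mathcal C^1_c((-1,1)^d)$ with zero integral,*
$$\Big|\int\psi(\zeta)\,1_\Omega(x+r\zeta)\,d\zeta\Big|\le C\,\omega(r^2)\,\|\nabla\psi\|_\infty.$$

*Proof.* In the affine case put $i=1$ and $\ell=r$. In the quadratic case, choose $i<d$ with $|x_i|$ maximal and put $\ell=r(|x_i|+r)$. In both cases $r^2\le\ell\le2r$.

Choose $k$ with $4d\ell\le4^{-k}<16d\ell$. Then $F$ maps $x'+[-r,r]^{d-1}$ into an interval $I_0$ of length $4^{-k}$. For small $r$ we have $r\le2^{-k}\le a_k$ and $\epsilon_k\le C\omega(r^2)$.

Fix all coordinates of $\zeta\in[-1,1]^d$ except $\sigma=\zeta_i$, and put $h(\sigma)=1_\Omega(x+r\zeta)-\theta(I_0,x_d)$. We claim that
$$\Big|\int_{\sigma_1}^{\sigma_2}h\,d\sigma\Big|\le C\epsilon_k\qquad\text{for }-1\le\sigma_1\le\sigma_2\le1.\tag{4}$$
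Since $\psi$ has zero integral, the proposition follows from (4) by integrating by parts in $\sigma$.

In the affine case, (4) is immediate from Lemma 2.3. In the quadratic case, after splitting the interval and reflecting, we may assume that $x_i+r\sigma\ge0$ on it. Use the variable $\eta=(x_i+r\sigma)^2-(x_i+r\sigma_1)^2$. Treating the cases $|x_i|\ge2r$ and $|x_i|<2r$ separately, we find $\eta\ge\ell(\sigma-\sigma_1)^2/3$. Lemma 2.3 gives, for every $\eta_0$ in the range of $\eta$,
$$\Big|\int_0^{\eta_0}h\,d\eta\Big|\le C\epsilon_k\int_0^{\eta_0}(\ell/\eta)^{1/4}\,d\eta.$$
The weight $d\sigma/d\eta$ is positive and decreasing, so it is a positive superposition of the functions $1_{(0,\eta_0)}$. Hence
$$\Big|\int_{\sigma_1}^{\sigma_2}h\,d\sigma\Big|\le C\epsilon_k\int_{\sigma_1}^{\sigma_2}(\ell/\eta)^{1/4}d\sigma\le C\epsilon_k\int_{\sigma_1}^{\sigma_2}\frac{d\sigma}{\sqrt{\sigma-\sigma_1}}\le C\epsilon_k.\qquad∎$$

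### 2.3. A profile with valleys

For the intrinsic operator we need an epigraph which also contains many short paths. For $m\ge1$, let $G_m\subset\mathbb R^{d-1}$ be the union of the hyperplanes $\{\xi\cdot y=l\}$, where $l\in\mathbb Z$, $\xi\in\mathbb Z^{d-1}$ and $0<\|\xi\|_\infty\le m$. The function $\psi_m=\mathrm{dist}(\cdot,G_m)$ is $\mathbb Z^{d-1}$-periodic, $1$-Lipschitz and at most $1/2$. With $m_j=\lceil\log\log(j+2)\rceil$, define the Takagi-type series
$$\gamma(y)=\sum_{j\ge1}j^{-2}\,\psi_{m_j}(2^jy)\in[0,1).\tag{5}$$

Write $\gamma=\gamma_k+\tilde\gamma_k$, where $\gamma_k$ is the sum over $j<k$. Then $\mathrm{Lip}(\gamma_k)\le C2^kk^{-2}$. The sets $H_k=2^{-k}G_{m_k}$ increase with $k$. The tail $\tilde\gamma_k$ is non-negative, is $2^{-k}\mathbb Z^{d-1}$-periodic, and vanishes on $H_k$.

**Lemma 2.5.** *Let $d\ge3$. Every $y\in\mathbb R^{d-1}$ is joined to $H_k$ by a path of length at most $2d\,2^{-k}$ along which $\gamma\le\gamma(y)$.*

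*Proof.* Suppose first that $y\in H_{j+1}\setminus H_j$. Since $d-1\ge2$, some line through $y$ is contained in $H_{j+1}$. Consider the largest open segment of this line which contains $y$ and avoids $H_j$. It lies in a dyadic cube of side $2^{-j}$, so its length is at most $d\,2^{-j}$.

On this segment $\gamma=\sum_{i\le j}i^{-2}2^i\,\mathrm{dist}(\cdot,H_i)$. Each term is a minimum of affine functions there, so $\gamma$ is concave on the segment. It is therefore non-increasing from $y$ towards one of the two endpoints, which lie in $H_j$.

Iterating proves the lemma for $y$ in the dense set $\bigcup_jH_j$. The general case follows from the Arzelà–Ascoli theorem and the continuity of $\gamma$. ∎

The next proof adapts Erdős' argument for the Littlewood–Offord problem [15].

**Lemma 2.6.** *As $k\to\infty$, $\ \sup_z|\{y\in[0,1)^{d-1}:|\tilde\gamma_k(y)-z|\le k^{-2}\}|\to0$.*

*Proof.* **Step 1.** In the unit cube, $\{\psi_m<\delta\}$ has measure at most $Cm^d\delta$. So for $j\le2k$, the mean of $\psi_{m_j}$ is at least $\mu=m_{2k}^{-d}/C$. Put $L=\lceil24d/\mu\rceil$, and note that $L=o(\log k)$.

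Write $y=\sum_{i\ge1}2^{-i}\delta_i$ with independent uniform digits $\delta_i\in\{0,1\}^{d-1}$. For $q=k,k+L,\dots$ with $q+L\le2k$, consider the word $(\delta_{q+1},\dots,\delta_{q+L})$. Let $U_q$ be the part of (5) with $q\le j<q+L$.

The sum $U_q$ does not depend on the digits before the word. It varies by at most $dk^{-2}$ with the digits after the word. The zero word therefore gives $U_q\le dk^{-2}$. The mean of $U_q$ is at least $L\mu/(4k^2)\ge6dk^{-2}$, so some word $\mathbf w_q$ gives $U_q\ge5dk^{-2}$ whatever the other digits are.

Changing the word does not affect the terms with $j\ge q+L$. It changes those with $k\le j<q$ by at most $dk^{-2}$ in total. Thus replacing the zero word by $\mathbf w_q$ always increases $\tilde\gamma_k$ by at least $3dk^{-2}$.

**Step 2.** Call $q$ free if its word is zero or $\mathbf w_q$, and let $Z$ be the number of free indices. Condition on the set of free indices and on all digits outside their words. The remaining choices are uniform on $\{0,1\}^Z$. By Step 1, those with $|\tilde\gamma_k-z|\le k^{-2}$ form an antichain. Sperner's theorem bounds their probability by $2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le C(Z+1)^{-1/2}$. Finally, $Z$ is binomial with mean $\lfloor k/L\rfloor2^{1-(d-1)L}\to\infty$, so $Z\to\infty$ in probability. ∎

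## 3. Heat flow around a manifold with kinks

In this section $M$ is a submanifold with kinks with non-empty border. We show that the values of $\nu_t$ on $\partial M$ control the gradient of the heat flow of $1_M$ in a full neighborhood.

### 3.1. The Gaussian normal as a gradient

A neighborhood of $M$ in $\tilde M$ is isometric to an open subset of a closed Riemannian manifold $N$: double a smooth compact neighborhood and extend the metric. Let $\mathrm d$ and $B_r(x)$ denote the distance and the balls of $N$. Let $P_s=e^{s\Delta}$ be its heat semigroup, with kernel $h_s$, and put
$$u_s=P_s1_M.$$

We use the following standard facts for $0<s\le s_0$. The number $s_0$ depends on $N$ and may be decreased.

- **(H1)** $h_s(x,y)\le Cs^{-d/2}e^{-\mathrm d(x,y)^2/5s}$, and $h_s(x,y)\ge cs^{-d/2}$ if $\mathrm d(x,y)\le\sqrt s$. Here $c$ and $C$ depend only on $d$ [16].
- **(H2)** On a neighborhood of the diagonal, $h_s=(4\pi s)^{-d/2}e^{-\mathrm d^2/4s}\sum_is^i\Phi_i+O(s^2)$. The sum is finite, the $\Phi_i$ are smooth, and $\Phi_0(x,x)=1$. Outside this neighborhood, $h_s=O(s^2)$. Both remainders are in $\mathcal C^1$ norm [17, Theorem 2.30].
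- **(H3)** If $\mathrm{Ric}\ge-K$ with $K\ge0$, then $|\nabla P_s\varphi|\le e^{Ks}P_s|\nabla\varphi|$ for smooth $\varphi$ [18, Section 3.2].

**Lemma 3.1.** *Uniformly on $M$,*
$$\nu_{4s}=\sqrt{4\pi s}\,\nabla u_s+O(\sqrt s).\tag{6}$$
*On $N$,*
$$|\nabla u_s|\le Cs^{-1/2},\qquad|\nabla u_s|\le Cs^{-3/4}\min(u_s,1-u_s)+Cs.\tag{7}$$

*Proof.* By (H2), near the diagonal,
$$\nabla_xh_s(x,y)=(4\pi s)^{-d/2}e^{-\mathrm d^2/4s}\Big(\frac{\exp_x^{-1}y}{2s}+O\big(1+\mathrm d^2/s\big)\Big)+O(s^2).$$
Integrating over $M$ gives the first bound in (7). It also gives (6), since $y-x=\exp_x^{-1}y+O(\mathrm d^2)$.

Separating the cases $\mathrm d\le s^{1/4}$ and $\mathrm d>s^{1/4}$, we get $|\nabla_xh_s|\le Cs^{-3/4}h_s+Cs$ everywhere. The last bound follows because $\nabla u_s=\int_M\nabla_xh_s=-\int_{N\setminus M}\nabla_xh_s$. ∎

### 3.2. The hitting time of the border

Let $(W_s)$ be the diffusion on $N$ with generator $\Delta$, and let $\tau=\inf\{s\ge0:W_s\in\partial M\}$. The next lemma needs no regularity of the border. It uses the analyticity argument for time derivatives of heat kernels, see [19].

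**Lemma 3.2.** *For $x\notin\partial M$, the law of $\tau$ under $\mathbb P_x$ has a density at most $C(d)/s$ on $(0,s_0]$. Consequently, for $x\in N$, $s\le s_0$ and $0<a<1$,*
$$\mathbb E_x\big[(s-\tau)^{-a};\,\tau<s\big]\le C(d,a)\,s^{-a}.\tag{8}$$

*Proof.* Let $k_s\le h_s$ be the Dirichlet heat kernel of $N\setminus\partial M$, so that $\mathbb P_x(\tau>s)=\int k_s(x,y)\,d\mathrm{vol}(y)$. Its eigenfunction expansion extends holomorphically to complex times $z$ with $\operatorname{Re}z>0$, and
$$|k_z(x,y)|^2\le k_{\operatorname{Re}z}(x,x)\,k_{\operatorname{Re}z}(y,y).$$

By (H1), $|k_z(x,y)|\le Cs^{-d/2}$ on the disc $|z-s|\le s/2$. On the real diameter of this disc it is at most $Cs^{-d/2}e^{-\mathrm d(x,y)^2/8s}$. The two-constants theorem in each half-disc gives $|k_z(x,y)|\le Cs^{-d/2}e^{-c\,\mathrm d(x,y)^2/s}$ for $|z-s|\le s/4$.

By Cauchy's estimate, $|\partial_sk_s(x,y)|\le Cs^{-d/2-1}e^{-c\,\mathrm d(x,y)^2/s}$. Integrating in $y$ gives the density bound. For (8), split the expectation at $\tau=s/2$. ∎

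### 3.3. From the border to its neighborhood

**Proposition 3.3.** *Let $x_0\in\partial M$, $R>0$ and $\Sigma=\partial M\cap B_{4R}(x_0)$. There is $C_R$ such that, for $x\in B_{3R}(x_0)$ and $s\le s_0$,*
$$|\nabla u_s(x)|\le\mathbb E_x\Big[\frac{\|\nu_{4(s-\tau)}(W_\tau)\|}{\sqrt{s-\tau}};\ \tau<s,\ W_\tau\in\Sigma\Big]+C_R.$$

*Proof.* **Step 1.** We may assume $e^{Ks_0}\le2$. We show that
$$|\nabla u_s(x)|\le2\,\mathbb E_x\big[|\nabla u_{s-\tau}(W_\tau)|;\,\tau<s\big].\tag{9}$$
This is trivial on $\partial M$. Assume that $x$ is interior to $M$, the exterior case being symmetric.

Let $0<\delta<s/2$. By (H3), $e^{K\sigma}|\nabla u_{s-\sigma}(W_\sigma)|$ is a bounded continuous submartingale for $\sigma\in[0,s-\delta]$. Stopping it at $\min(\tau,s-\delta)$ gives (9), up to twice the term
$$\mathbb E_x\big[|\nabla u_\delta(W_{s-\delta})|;\,\tau>s-\delta\big].$$
By (7) and the Markov property, this term is at most
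$$C\delta^{-3/4}\,\mathbb P_x(\tau>s-\delta,\ W_s\notin M)+C\delta\le C\delta^{-3/4}\,\mathbb P_x(s-\delta<\tau\le s)+C\delta.$$
By Lemma 3.2, this is $O(\delta^{1/4}/s)$. Letting $\delta\downarrow0$ proves (9).

**Step 2.** On the event $\{\tau<s,\ W_\tau\in\Sigma\}$ we apply (6), noting that $2\le\sqrt{4\pi}$.

On the event $A=\{\tau<s,\ W_\tau\notin\Sigma\}$, the diffusion leaves $B_R(x)$ before time $s$. By (H1) and the strong Markov property, $\mathbb P_x(A)\le Ce^{-cR^2/s}$. By (7), Hölder's inequality and (8), the contribution of $A$ to (9) is at most
$$C\,\mathbb E_x\big[(s-\tau)^{-3/4};\tau<s\big]^{2/3}\,\mathbb P_x(A)^{1/3}\le Cs^{-1/2}e^{-cR^2/3s}\le C_R.\qquad∎$$

## 4. Asymptotic behavior of the extrinsic Gaussian operator

We first prove Theorem 1.1, and then the two parts of Theorem 1.2.

### 4.1. Invisible borders

**Step 1.** Fix a collar $\partial M_0\times[-1,2]\subset M_0$ with coordinates $(y,z)$, in which $\partial M_0=\{z=-1\}$. Fix a Morse function $F$ on $\partial M_0$. Let $\tilde M$ be the interior of $M_0$, and set
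$$M=M_0\setminus\{(y,z):z<w(F(y))\}.$$
This is a submanifold with kinks. Rescaling each fiber of the collar shows that it is homeomorphic to $M_0$. The Hölder assertion follows from Lemma 2.1.

**Step 2.** Cover the compact set $M_0\setminus\{z<0\}$ by finitely many parametrizations $\Phi$, chosen independently of $\omega$. By the Morse lemma, we can arrange that in each of them $M$ is given either by $\Omega=\mathbb R^d$ or by a set $\Omega$ as in Proposition 2.4. We can also arrange that every $x\in M$ equals some $\Phi(a)$, with $a$ in a fixed compact subset of the domain and $\|a'\|\le1/2$.

Put $r=\sqrt t$, $A=d_a\Phi$ and $\mathcal G(\zeta)=e^{-\|A\zeta\|^2}$. Taylor's formula gives, uniformly,
$$\nu_t(x)=\frac{\sqrt{\det A^TA}}{\kappa_d}\int_{\mathbb R^d}A\zeta\,\mathcal G(\zeta)\,1_\Omega(a+r\zeta)\,d\zeta+O(r).$$
The integral vanishes if $\Omega=\mathbb R^d$. Otherwise, note that the components of $A\zeta\,\mathcal G(\zeta)$ are linear combinations of the $\partial_i\mathcal G$ with bounded coefficients.

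Choose $\chi\in\mathcal C_c^\infty((-1,1)^d)$ whose integer translates sum to $1$. Then
$$\partial_i\mathcal G=\sum_{v\in\mathbb Z^d}\psi^v,\qquad\psi^v=\partial_i\big(\mathcal G\,\chi(\cdot-v)\big).$$
Each $\psi^v$ has zero integral, and $\|\psi^v\|_{\mathcal C^1}\le Ce^{-c\|v\|^2}$. For $\|v\|\le1/(2r)$, apply Proposition 2.4 at the point $a+rv$. The other terms contribute $O(r)$. Hence $\|\nu_t(x)\|\le C\omega(t)+C\sqrt t$. Since $\sqrt t=o(\omega(t))$, Theorem 1.1 follows. ∎

### 4.2. Divergence of the square integral

We begin with an observation used here and in Section 4.3. A ball $B_R(x_0)$ centered on $\partial M$ is connected, and it meets both the interior and the complement of $M$. So for every small $s$ there is a point
$$x_s\in B_R(x_0)\qquad\text{with}\qquad u_s(x_s)=1/2.\tag{10}$$

For $y\in\partial M$, set $\mathcal S_T(y)=\int_0^T\|\nu_t(y)\|^2\,dt/t$. This quantity is non-decreasing in $T$, and lower semicontinuous in $y$ by Fatou's lemma.

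**Step 1.** We show that there is $\eta_0>0$ such that $\sup_\Sigma\mathcal S_T\ge\eta_0$ for every $T>0$ and every set $\Sigma$ as in Proposition 3.3.

That proposition, Jensen's inequality and Tonelli's theorem give
$$\int_0^T|\nabla u_s(x)|^2ds\le2\sup_\Sigma\mathcal S_{4T}+2C_R^2T\qquad\text{for }x\in B_{3R}(x_0).\tag{11}$$
The function $v_s=u_s(1-u_s)$ satisfies $(\partial_s-\Delta)v=2|\nabla u|^2$, and $v_s\to0$ in $L^1$ as $s\downarrow0$. Therefore $2\int_0^T\!\int_N|\nabla u_s|^2\le\mathrm{vol}(N)$, and
$$P_Tv_T(x_T)=2\int_0^TP_{2T-s}\big(|\nabla u_s|^2\big)(x_T)\,ds.$$

By (7) and (10), $v_T\ge3/16$ on a ball of radius $c\sqrt T$ around $x_T$. By (H1), the left-hand side is thus at least some $c_1>0$. On the right-hand side we use $h_{2T-s}\le CT^{-d/2}e^{-\mathrm d^2/10T}$. We apply (11) inside $B_{3R}(x_0)$ and the global integral bound outside. This yields
$$c_1\le C_1\sup_\Sigma\mathcal S_{4T}+o(1)\qquad\text{as }T\downarrow0,$$
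with $c_1$ and $C_1$ independent of $x_0$ and $R$. By monotonicity in $T$, the claim holds with $\eta_0=c_1/C_1$.

**Step 2.** The sets $\{y\in\partial M:\mathcal S_{1/j}(y)>\eta_0/2\}$, for $j\ge1$, are open, and they are dense by Step 1. At a point $y$ of their intersection, $\mathcal S_T(y)$ does not tend to $0$ as $T\downarrow0$. Hence $\mathcal S_1(y)=\infty$. This proves Theorem 1.2(i). ∎

### 4.3. The dimension of the border

Let $\alpha=d-\dim_H\partial M\le1$. We may assume $\alpha>0$. Let $C_*=C(d,1/2)$ be the constant in (8), and put
$$\lambda=\frac\alpha4,\qquad\beta=\frac{\sqrt\alpha}{4\pi C_*}.$$
It suffices to show that each closed set $\{y\in\partial M:\|\nu_t(y)\|\le\beta\text{ for all }t\le1/j\}$ has empty interior in $\partial M$. Suppose that one of them contains $\partial M\cap B_{4R}(x_0)$, where $x_0\in\partial M$ and $4R$ is smaller than the injectivity radius.

**Step 1.** By Proposition 3.3 and (8), there is $T\le\min(R^2,s_0)$ such that $|\nabla u_s|\le2C_*\beta s^{-1/2}$ on $B_{3R}(x_0)$ for $s\le T$. Equivalently, $\pi^2|\nabla u_s|^2\le\lambda/s$ there. Since $(\partial_s-\Delta)\sin(\pi u)=\pi^2|\nabla u|^2\sin(\pi u)$, the function
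$$V(x,s)=s^{-\lambda}\sin(\pi u_s(x))$$
is a subsolution of the heat equation in this region. It satisfies $0\le V\le s^{-\lambda}$. By (H1), it tends to $0$ as $s\downarrow0$, uniformly on compact subsets of $N\setminus\partial M$.

**Step 2.** We show that $V$ is bounded near $x_0$. Let $\delta>0$. Since $\mathcal H^{d-2\lambda}(\partial M)=0$, we can cover $\partial M$ by finitely many open balls $B^i$, $i\ge1$, whose radii satisfy $\sum r_i^{d-2\lambda}<\delta$. Put also $B^0=B_{2R}(x_0)$ and $r_0=2R$. Define
$$\varphi_i=\mathrm d(\cdot,\partial B^i)^{-2\lambda}\,1_{B^i}.$$
As $2\lambda\le1/2$, we have $\|\varphi_i\|_{L^1}\le Cr_i^{d-2\lambda}$.

Let $(x,s)$ lie on the side or the top of the cylinder $\overline{B^i}\times(0,r_i^2]$. Then $\varphi_i\ge s^{-\lambda}$ on $B^i\cap B_{\sqrt s}(x)$, and this set contains a ball of radius $\sqrt s/2$. By (H1), $V(x,s)\le s^{-\lambda}\le CP_s\varphi_i(x)$.

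Now consider the region
$$\mathcal O=\big(B^0\times(0,T]\big)\setminus\bigcup_{i\ge1}\overline{B^i}\times(0,r_i^2].$$
In $\mathcal O$, the function $V$ tends to $0$ uniformly as $s\downarrow0$. On the rest of the parabolic boundary of $\mathcal O$, we have just seen that $V\le C\sum_{i\ge0}P_s\varphi_i$. By the maximum principle, this inequality holds in $\mathcal O$.

A fixed point $(x,s)\in B^0\times(0,T]$ belongs to $\mathcal O$ once $\delta$ is small, and $\sum_{i\ge1}P_s\varphi_i\le Cs^{-d/2}\delta$. Letting $\delta\downarrow0$ gives $V\le CP_s\varphi_0$. The function $\varphi_0$ is integrable, and it is bounded on $B_{3R/2}(x_0)$. So $V$ is bounded on $B_R(x_0)\times(0,T]$.

**Step 3.** At the points (10), we have $V(x_s,s)=s^{-\lambda}\to\infty$. This contradiction proves Theorem 1.2(ii), with $c(d)=1/(4\pi C_*)$. ∎

## 5. Asymptotic behavior of the intrinsic Gaussian operator

We now prove Theorem 1.3. Throughout this section, $r=\sqrt t$.

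### 5.1. Surfaces

**Step 1.** Work in a chart where $M=epi(\gamma)$ for some continuous $\gamma$. Take a short interval $[a,b]$ whose graph lies in the given open subset of $\partial M$. After shrinking and reflecting, we may assume that either $\gamma$ is constant on $[a,b]$, or $\gamma(a)<\gamma(b)=\max_{[a,b]}\gamma$.

Let $\Gamma$ be the graph of the running maximum $\bar\gamma(s)=\max_{[a,s]}\gamma$. The compact set $E=\Gamma\cap\partial M$ has positive length: it is a segment in the first case, and it projects onto $[\gamma(a),\gamma(b)]$ in the second. The set $\Gamma\setminus E$ is a disjoint union of open horizontal segments with endpoints in $E$. We call these segments *lids*.

Since $\bar\gamma$ is monotone, $\Gamma$ is a Lipschitz graph over the diagonal. So at $\mathcal H^1$-almost every $x\in E$, the curve $\Gamma$ has a tangent line and
$$\mathcal H^1\big((\Gamma\setminus E)\cap\mathbb B_r(x)\big)=o(r).\tag{12}$$
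Fix such a point, not an endpoint of $\Gamma$, and take it as the origin. Put $M^+=epi(\bar\gamma)$, which is contained in $M$ near $0$.

**Step 2.** We show that
$$|\{y\in M\setminus M^+:\mathrm d_M(0,y)<r\}|=o(r^2).\tag{13}$$
Such a point $y$ lies strictly below some lid. The points of $M$ strictly below this lid form a relatively open subset of $M$ which does not contain $0$. Because the endpoints of the lid are on the graph of $\gamma$, the relative boundary of this subset lies in the closed lid. So any path in $M$ from $0$ to $y$ meets the closed lid, which must therefore meet $\mathbb B_{Cr}(0)$.

By (12), for small $r$ all such lids are contained in $\mathbb B_{2Cr}(0)$, and their total length is $o(r)$. Since also $y\in\mathbb B_{Cr}(0)$, we obtain (13).

**Step 3.** Up to an exponentially small error,
$$\sqrt t\,L_t^{\rm int}f(0)=-\int_{M/r}e^{-\mathrm d_M(0,r\zeta)^2/r^2}\,\frac{f(r\zeta)-f(0)}r\,p(r\zeta)\sqrt{\det g(r\zeta)}\,d\zeta,$$
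where we keep only a small neighborhood of $0$ in $M$. The integrand is dominated by $C\|\zeta\|e^{-c\|\zeta\|^2}$. By (13), applied with radius $Rr$ for each fixed $R$, its restriction to $(M\setminus M^+)/r$ tends to zero in measure. So this part contributes $o(1)$.

The tangent line of $\Gamma$ bounds an open half-plane $H$ with the following properties. If $\zeta\notin\overline H$, then $r\zeta\notin M^+$ for small $r$. If $\zeta\in H$, then the segment $[0,r\zeta]$ lies in $M^+$ for small $r$, so that $\mathrm d_M(0,r\zeta)/r\to\|\zeta\|_{g(0)}$. Dominated convergence now gives (1), with $\nu$ the inner $g(0)$-unit normal of $H$. ∎

### 5.2. Higher dimensions

Let $d\ge3$ and let $\gamma$ be given by (5). In the flat cylinder $\mathbb T^{d-1}\times\mathbb R$, set
$$M=\{y:\gamma(y')\le y_d\le4-\gamma(y')\}.$$
By symmetry we only consider points $x\in M$ with $x_d\le2$. Near such points, $M$ coincides with $\Omega=epi(\gamma)\subset\mathbb R^d$.

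Since $\mathrm d_M$ dominates the flat distance, the contribution to $\sqrt t\,L_t^{\rm int}f(x)$ from outside $\mathbb B_{Rr}(x)$ tends to zero as $R\to\infty$, uniformly in $x$ and $r$. By Taylor's formula, it is thus enough to prove for each fixed $R\ge1$ that
$$b_r(x)=\int_{\mathbb B_R(0)}\zeta\,e^{-\mathrm d_M(x,x+r\zeta)^2/r^2}\,1_\Omega(x+r\zeta)\,d\zeta\to0\qquad\text{uniformly in }x.$$

**Step 1.** Fix $\eta\in(0,1)$ and choose $k$ with $\eta r/2<2^{-k}\le\eta r$. Put $z=x_d-\gamma_k(x')$. The Lipschitz bound on $\gamma_k$ gives $K=K(d,R,\eta)$ such that, for small $r$,
$$|y_d-\gamma_k(y')-z|\le Kk^{-2}\qquad\text{for }y\in\mathbb B_{5dRr}(x).\tag{14}$$
Recall that $y\in\Omega$ if and only if $\tilde\gamma_k(y')\le y_d-\gamma_k(y')$. By (14), Lemma 2.6 and the periodicity of $\tilde\gamma_k$, the set $\Omega'=\{y:\tilde\gamma_k(y')\le z\}$ satisfies
$$|(\Omega\,\triangle\,\Omega')\cap\mathbb B_{Rr}(x)|=o(r^d)\qquad\text{uniformly in }x.\tag{15}$$

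If $z<Kk^{-2}$, then $\Omega\cap\mathbb B_{Rr}(x)$ is contained in $\{0\le\tilde\gamma_k\le2Kk^{-2}\}$. In that case Lemma 2.6 gives $b_r(x)=o(1)$ uniformly. From now on we assume $z\ge Kk^{-2}$. Since $\tilde\gamma_k$ vanishes on $H_k$, (14) gives
$$(H_k\times\mathbb R)\cap\mathbb B_{5dRr}(x)\subset\Omega.\tag{16}$$

**Step 2.** We show that, for small $r$,
$$\|x-y\|\le\mathrm d_M(x,y)\le\|x-y\|+16d\eta r\qquad\text{for all }y\in\Omega\cap\mathbb B_{Rr}(x).\tag{17}$$
Lemma 2.5 gives a horizontal path in $\Omega$ from $y$ to $H_k\times\mathbb R$. Continue horizontally along a line of $H_k$ to a face of a dyadic cube of side $2^{-k}$, and then within that face to a vertex. By (16), the path stays in $\Omega$. Its length is at most $4d\,2^{-k}$. Do the same starting from $x$.

The two vertices differ by $2^{-k}v$, where $v\in\mathbb Z^{d-1}$ and $\|v\|\le2R/\eta+8d$. For small $r$ this bound is at most $m_k$. So $v$ is orthogonal to an integer vector $\xi$ with $0<\|\xi\|_\infty\le m_k$: take $(v_2,-v_1,0,\dots,0)$, or $e_1$ if this vector is zero. The segment joining the ends of our two paths thus lies in $H_k\times\mathbb R$, hence in $\Omega$ by (16). This proves (17).

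**Step 3.** By (15) and (17),
$$b_r(x)=\int_{\mathbb B_R(0)}\zeta\,e^{-\|\zeta\|^2}\,1_{\Omega'}(x+r\zeta)\,d\zeta+O_R(\eta)+o(1).$$
The function $\zeta\mapsto1_{\Omega'}(x+r\zeta)$ has the same mean on all cubes of a grid of mesh $2^{-k}/r\le\eta$. The weight $\zeta e^{-\|\zeta\|^2}$ is Lipschitz and has zero integral on the ball. So the last integral is $O_R(\eta)$. Letting $r\downarrow0$ and then $\eta\downarrow0$ completes the proof of Theorem 1.3. ∎

*Remark 5.1.* Lemma 2.6, estimate (15) and the averaging in Step 3 use neither $d\ge3$ nor $m_j\to\infty$. They give an explicit planar example for the extrinsic operator: $\nu_t\to0$ uniformly on the (non-compact) epigraph of $\sum_{j\ge1}j^{-2}\,\mathrm{dist}(2^js,\mathbb Z)$.

## 6. Concentration estimates

**Proposition 6.1.** *Suppose that $t_n\to0$ and $nt_n^{d/2}/\log n\to\infty$. Then, for either choice of distance,*
$$\max_{i\le n}\sqrt{t_n}\,\big|L_{n,t_n}f(X_i)-L_{t_n}f(X_i)\big|\to0\qquad\text{almost surely.}$$

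*Proof.* The variables $Y_j=t^{-(d+1)/2}e^{-\mathrm{dist}(x,X_j)^2/t}(f(x)-f(X_j))$ satisfy $|Y_j|\le Ct^{-d/2}$ and $\mathbb E|Y_j|\le C$, uniformly in $x$. Hence $\mathbb EY_j^2\le Ct^{-d/2}$.

Condition on $X_i=x$ and apply Bernstein's inequality to the other $n-1$ samples. The missing term causes a bias $O(1/n)$. For fixed $\varepsilon\in(0,1)$ and large $n$, the $i$-th deviation therefore exceeds $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2nt_n^{d/2})$. A union bound and the Borel–Cantelli lemma conclude the proof. ∎

For such bandwidths, $\sqrt{t_n}L_{n,t_n}f$ thus tends to zero almost surely, uniformly over the sample. This holds for the extrinsic graph Laplacian on the manifolds of Theorem 1.1 with $\omega(t)\to0$, and for the intrinsic one on the manifolds of Theorem 1.3(ii).
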